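# Crowdsourcing Regression with Positively Correlated Errors: A Matching Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking and combining regressors without labels requires an assumption on their errors. Existing guarantees ask that few pairs of experts be correlated, or that the correlations have a prescribed structure. Experts that share data or features, however, tend to be positively correlated in most pairs. In this work we ask what this sign information alone is worth. We show that under nonnegative correlations, the accuracies of $m$ experts can be read off the dual of an assignment problem. Recovery is exact if the unknown graph of uncorrelated pairs satisfies a strict Hall condition, which can hold with only $m$ edges. For any other graph, no method can guarantee recovery. When the assumptions hold only approximately, the same tuning-free estimator is within a factor $5/2$ of the minimax error *for every graph simultaneously*. The factor tends to $2$ on ill-conditioned graphs, and this limit is optimal. We derive finite-sample rates that match those of supervised learning on well-conditioned graphs. Finally, we give a variant that tolerates negative correlations.

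## 1 INTRODUCTION

In unsupervised ensemble regression, $m$ experts make predictions on unlabeled instances. The goal is to find out which experts are accurate and to merge them into a better predictor. Tenzer et al. (2022) approached this task by writing the experts' covariance matrix as $C=L+S$. Here $L$ has an additive structure, and $S$ is the covariance of the experts' deviations from the optimal regressor. They proved that the sparsest such decomposition is the correct one if fewer than $(m-1)/2$ pairs of experts are correlated, and that this count is sharp.

This allowance is less than one correlated partner per expert. In practice, experts are often built from overlapping data, features and architectures, and shared errors are widespread (Kim et al., 2025). Such sharing also has a direction, since it makes experts err together. A sparsity assumption ignores this direction, which leads to the following question.

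*If errors may be correlated at will, but only positively, which patterns of uncorrelated pairs suffice to recover the experts' accuracies when we are not told where these pairs are?*

Our starting point is that the matrix $B_1$ in the sparse recovery problem of Tenzer et al. is the incidence matrix of the complete graph. Replacing sparsity by a sign constraint therefore turns their combinatorial search into the dual of a matching problem.

Section 4 answers the question. To each graph $H$ of uncorrelated pairs we attach a condition number $\kappa(H)\in[1,\infty]$. Suppose the assumptions hold up to an entrywise error $\varepsilon$. Then every estimator has worst-case error at least $\kappa(H)\varepsilon$, even if it knows $\varepsilon$ and knows $H$ up to relabeling. The matching estimator knows neither, and has error at most $(2\kappa(H)+\frac12)\varepsilon$.

We also characterize when $\kappa(H)$ is finite. It is $O(\log m)$ for some graphs with just $m$ edges. It is bounded for random graphs containing only a fraction $m^{-0.99}$ of all pairs. We then treat finite samples and negative correlations, and obtain the $(m-1)/2$ theorem as a special case, with a polynomial-time algorithm. Section 5 gives examples and Section 6 discusses limitations. All proofs are in Appendix A.

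## 2 PROBLEM SETUP

Let $(X,Y)$ be an instance and its response, and let $f_1,\dots,f_m$ be $m\ge3$ experts. All second moments are finite. Write $g(X)=\mathbb E[Y|X]$ and $h_i=f_i-g$, and define
$$C_{ij}=\mathbb E[f_if_j],\qquad S_{ij}=\mathbb E[h_ih_j],\qquad g_2=\mathbb E[g^2],\qquad b_i=\mathbb E[h_ig]+g_2/2 .$$
When the means have been removed, $C$ and $S$ are covariance matrices. Expanding the product $f_if_j$ gives
$$C_{ij}=b_i+b_j+S_{ij}.\tag{1}$$
In the notation of Tenzer et al., $\mathbf b=\mathbf a+\frac{g_2}2\mathbf 1=\boldsymbol\rho-\frac{g_2}2\mathbf 1$.

Only the predictions are observed. By Eq. (1), recovering $\mathbf b$ from $C$ is equivalent to recovering $S$. The next lemma shows that this suffices to rank the experts and to average them optimally, without estimating $g_2$.

**Lemma 1.** *If $\sum_iw_i=1$, the predictor $\sum_iw_if_i$ has $\mathrm{MSE}(\mathbf w)=\mathbb E(Y-g)^2+\mathbf w^TS\mathbf w$.*

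Our assumption on the experts is the following.

**Definition 1.** Let $H$ be a simple graph on $m$ vertices and let $\varepsilon\ge0$. A symmetric matrix $S$ is *$(H,\varepsilon)$-positive* if, after some relabeling of the vertices of $H$,
$$S_{ij}\ge-\varepsilon\ \text{ for all } i,j,\qquad S_{ij}\le\varepsilon\ \text{ for all edges } ij \text{ of } H .$$
We use the same term for an ensemble with such a matrix $S$.

At $\varepsilon=0$, no pair is negatively correlated and the edges of $H$ are uncorrelated. The remaining entries may be arbitrarily large and chosen adversarially.

## 3 PREVIOUS WORK

### 3.1 Unsupervised Ensembles with Dependent Experts

If the positions of the uncorrelated pairs are known, Eq. (1) restricted to them is a linear system, whose solution is unique when every connected component contains an odd cycle. See Vogel and Ménard (2023) for collocated measurements and Ma et al. (2018) for classification.

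For unknown positions, Dror et al. (2017) suggested fitting Eq. (1) by least absolute deviations, and Corrada-Emmanuel et al. (2019) proposed compressed sensing. The closest result to ours is Theorem 2 of Tenzer et al. (2022), described above. Other approaches use latent groups (Jaffe et al., 2016; Afshar et al., 2024), sparse dependency graphs (Varma et al., 2019), few corrupted workers (Ma and Olshevsky, 2020), or Ising models (Balasubramanian et al., 2026). Robust PCA can correct dense errors if their signs are random (Ganesh et al., 2010). To our knowledge, earlier guarantees do not cover arbitrary positive correlations on almost all pairs.

### 3.2 Linear Programming and Matchings

Nonnegativity is known to help sparse recovery (Donoho and Tanner, 2005). Eppstein (2016) used essentially our linear program, and its reduction to matching, to pack disjoint balls. The graphs satisfying the Hall condition below are called *2-bicritical*. They are the graphs whose minimum fractional vertex cover is uniquely the all-halves vector (Pulleyblank, 1979), and exactness of our estimator at $\varepsilon=0$ can also be deduced from this fact. Our contributions are the connection to unsupervised regression and the stability and optimality theory.

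## 4 UNSUPERVISED REGRESSION BY MATCHING

### 4.1 The Estimator

If $S$ is entrywise nonnegative, then $b_i+b_j\le C_{ij}$. We choose a vector with the largest sum subject to these constraints:
$$\hat{\mathbf b}\in\arg\max\Big\{\sum_ix_i\ :\ x_i+x_j\le C_{ij}\ \text{ for all } 1\le i\le j\le m\Big\}.\tag{2}$$
Our results hold for every maximizer. The dual problem assigns a partner to each expert so as to minimize the total covariance between partners.

**Lemma 2.** *Problem (2) can be solved in $O(m^3)$ operations. If a permutation $\pi$ minimizes $\sum_iC_{i\pi(i)}$, then every maximizer satisfies $\hat b_i+\hat b_{\pi(i)}=C_{i\pi(i)}$ for all $i$.*

**Algorithm 1: Ensemble regression by matching**

1. From the predictions on $x_1,\dots,x_n$, compute $\hat C_{ij}=\frac1n\sum_tf_i(x_t)f_j(x_t)$.
2. Solve (2) with $\hat C$ in place of $C$, and set $\hat S_{ij}=\hat C_{ij}-\hat b_i-\hat b_j$.
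3. Rank the experts by $\hat S_{ii}$.
4. Output weights $\hat{\mathbf w}$ that minimize $\mathbf w^T\hat S\mathbf w$ over the probability simplex.

On the simplex, the last objective equals $\mathbf w^T\hat C\mathbf w-2\hat{\mathbf b}^T\mathbf w$, so it is convex.

### 4.2 Optimality for Every Pattern

Call $\mathbf u\in\mathbb R^m$ *balanced* if $-\mathbf u$ is a rearrangement of $\mathbf u$. Define
$$\kappa(H)=\sup\big\{\|\mathbf u\|_\infty:\ \mathbf u\text{ is balanced and } u_i+u_j\ge-1\text{ for all edges } ij\text{ of }H\big\}.\tag{3}$$
The vector $\mathbf e_1-\mathbf e_2$ shows that $\kappa(H)\ge1$. In the following theorem, which is our main result, an estimator may use the entire joint distribution of the predictions.

**Theorem 1.** *Let $H$ be any graph, let $\kappa=\kappa(H)$, and let $\varepsilon\ge0$.*

*(i) If $\kappa<\infty$ and Eq. (1) holds with an $(H,\varepsilon)$-positive matrix $S$, then*
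$$\|\hat{\mathbf b}-\mathbf b\|_\infty\le(2\kappa+\tfrac12)\,\varepsilon .$$

*(ii) If $\kappa<\infty$, every estimator has $\ell_\infty$ error at least $\kappa\varepsilon$ on some Gaussian $(H,\varepsilon)$-positive ensemble. If $\kappa=\infty$, its worst-case error is infinite already at $\varepsilon=0$. This holds even if it is given $H$ (without the relabeling), $\varepsilon$, $g_2$ and the distribution of $Y$.*

*(iii) There are graphs with arbitrarily large finite $\kappa$ for which the following holds. Any estimator that is exact on all $(H',0)$-positive ensembles, for all $H'$ with $\kappa(H')<\infty$, has error at least $(2\kappa-7)\varepsilon$ on some $(H,\varepsilon)$-positive ensemble.*

By (i) and (ii), the matching estimator is within a factor $2+1/(2\kappa)\le5/2$ of the best estimator tailored to $H$ and $\varepsilon$. By (iii), no single estimator achieves error $c\,\kappa(H)\varepsilon$ for all $H$ and $\varepsilon$ with $c<2$. The obstruction in (ii) also applies to ranking: its proof gives two indistinguishable ensembles that order the experts in opposite ways.

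**Which patterns are identifiable?** Let $N(I)$ be the set of neighbors of $I$ in $H$, and define
$$\gamma(H)=\min\big\{|N(I)|/|I| :\ I \text{ is a nonempty independent set of } H\big\}.$$
When $H$ is the graph of all uncorrelated pairs, $\gamma(H)>1$ has a simple meaning. Every group of mutually correlated experts is outnumbered by the experts who are uncorrelated with at least one of its members.

**Theorem 2.** *(a) $\kappa(H)<\infty$ if and only if $\gamma(H)>1$. In that case*
$$\kappa(H)\le\frac12+\frac{\log m}{\log\gamma(H)} .$$

*(b) If every degree exceeds $m/2$, then $\kappa(H)\le3/2$.*

*(c) If $H$ is $\Delta$-regular with least adjacency eigenvalue $-\lambda<0$, then $\gamma(H)\ge\Delta/\lambda$.*

*(d) Let $H$ contain each pair independently with probability $p$, and let $m\to\infty$. If $mp=\log m+\log\log m+c$ with $c$ fixed, then $\Pr(\kappa(H)<\infty)\to\exp(-e^{-c})$. If $mp\ge50\log m$, then with probability tending to one,*
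$$\kappa(H)\le\frac12+\frac{2\log m}{\log(mp)} .$$

By (a), identifiability requires all degrees to be at least two, and hence at least $m$ uncorrelated pairs. This number can suffice. A union of $m/3$ disjoint triangles has $\gamma=2$ and $\kappa\le\frac12+\log_2m$.

### 4.3 Ranking and Combining the Experts

Sampling error acts as a small increase in $\varepsilon$, which gives the following guarantee for Algorithm 1.

**Theorem 3.** *Suppose the ensemble is $(H,\varepsilon)$-positive, $\kappa=\kappa(H)<\infty$, and $\mathbb E\exp(h_i^2/\sigma^2)\le2$ for all $i$. Let $\delta\in(0,1)$, take $n\ge\log(m/\delta)$ i.i.d. unlabeled instances, and set*
$$\xi=(4\kappa+2)\Big(\varepsilon+K\sigma^2\sqrt{\log(m/\delta)/n}\Big),$$
*where $K$ is a universal constant. With probability at least $1-\delta$, we have $\max_{ij}|\hat S_{ij}-S_{ij}|\le\xi$. On this event, any two experts whose MSEs differ by more than $2\xi$ are ranked correctly, and*
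$$\mathrm{MSE}(\hat{\mathbf w})\le\min_{\mathbf w\ge0,\ \mathbf 1^T\mathbf w=1}\mathrm{MSE}(\mathbf w)+2\xi .$$

For $\varepsilon=0$ and bounded $\kappa$, the rate is $\sqrt{\log m/n}$. Labels cannot improve this rate in general.

**Theorem 4.** *Let $H$ be complete tripartite with equal parts, so that $\kappa(H)\le3/2$. Let $m$ be sufficiently large and $\log m\le n\le m$. Consider Gaussian $(H,0)$-positive ensembles with all $S_{ii}\le3$, and any learner that sees the predictions and labels of $n$ instances. For a universal $c>0$, each of the following occurs with probability at least $1/2$ on some such ensemble:*

- *Its estimate of some $S_{ii}$ errs by at least $c\sqrt{\log m/n}$.*
- *Its convex weights have MSE at least $c\sqrt{\log m/n}$ above that of the best convex weights.*

### 4.4 Beyond Nonnegative Correlations

One strongly negative entry can spoil (2). To tolerate such entries we replace the constraints by penalties:
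$$\tilde{\mathbf b}\in\arg\max_{\mathbf x}\ \frac\Delta2\sum_ix_i-\sum_{i<j}(x_i+x_j-C_{ij})_+ .\tag{4}$$
Here $z_\pm=\max(\pm z,0)$. Problem (4) is a quantile regression and hence again a linear program. It depends on $H$ only through the degree $\Delta$ below.

**Theorem 5.** *Let $H$ be $\Delta$-regular with least eigenvalue $-\lambda$. Suppose the inequalities of Definition 1 hold outside an unknown set $F$ of pairs $i\ne j$, on which $S$ is arbitrary.*

*(a) If each expert belongs to at most $d<(\Delta-\lambda)/4$ pairs of $F$, then*
$$\frac1m\|\tilde{\mathbf b}-\mathbf b\|_1\le\Big(\frac12+\frac{4\Delta}{\Delta-\lambda-4d}\Big)\varepsilon .$$

*(b) Let $\varepsilon=0$, $\Delta\ge4$ and $\lambda\le\Delta/3$. If $|F|<\Delta/2$, then $\tilde{\mathbf b}=\mathbf b$. If $\lceil\Delta/2\rceil$ exceptional pairs are allowed, no estimator always recovers $\mathbf b$.*

For the complete graph with $m\ge5$, we have $\Delta=m-1$ and $\lambda=1$, and no sign assumption remains. Part (b) then gives the threshold $(m-1)/2$ of Tenzer et al. It also shows that the least absolute deviations fit of Dror et al. attains this threshold. For sparser $H$, all pairs outside $H$ may in addition be positively correlated.

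## 5 EXAMPLES

The examples below are analytical. We have not run experiments.

**Groups of experts.** Suppose the experts form unknown groups, with arbitrary nonnegative correlations within groups and none between them. If each group has fewer than $m/2$ members, Theorem 2(b) applies, and no clustering step is needed. Otherwise $\gamma\le1$. For nonnegative dependence, this handles the latent-group model that Tenzer et al. proposed for future study.

**Overlapping sources of error.** Take $3r$ independent, mean-zero sources of error, and one expert for each set of $r$ sources. Let its deviation be any positive combination of these sources. Only experts with disjoint sets are uncorrelated, and they form a fraction of about $m^{-0.27}$ of all pairs. Here $H$ is a Kneser graph, with $\Delta/\lambda=2$ (Lovász, 1979). Hence $\kappa\le\frac12+\log_2m$.

**A case where sparsity misleads.** Let $A=\{1,2,3\}$ and $B=\{4,\dots,8\}$. Set $S_{ii}=5$ on $A$ and $S_{ii}=4$ on $B$. Set $S_{ij}=1$ between $A$ and $B$, and let all other entries vanish. This matrix is positive definite and has $\gamma=2$, so (2) recovers it. The best convex weights average $B$, with excess MSE $4/5$.

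The vector $\mathbf b+\mathbf 1_A$, however, explains $C$ with only $3<7/2$ correlated pairs. It is therefore the unique sparsest solution. It assigns variance $3$ to the experts in $A$ and ranks them first, although their average has excess MSE $5/3$.

**An error shared by everyone.** Suppose $S=S_0+c\mathbf 1\mathbf 1^T$, where $S_0$ is $(H,\varepsilon)$-positive. Then (2) estimates $S_0$, which gives the same ranking and weights as $S$. For these two tasks, no pair needs to be uncorrelated. It suffices that the pairs with the smallest covariance satisfy the Hall condition.

**Binary classification.** Let $Y$ be binary and suppose $t_i=\mathrm{Cov}(f_i,Y)/\sqrt{\mathrm{Var}(Y)}>0$. Then $\mathrm{Cov}(f_i,f_j)=t_it_j+T_{ij}$, where $T_{ij}=\mathbb E\,\mathrm{Cov}(f_i,f_j|Y)$. If $T$ is entrywise nonnegative, then
$$\log\mathrm{Cov}(f_i,f_j)=\log t_i+\log t_j+\log\big(1+T_{ij}/(t_it_j)\big)$$
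has the form (1). Theorem 1(i) does not require $S$ to be positive semidefinite. Hence matching recovers $\mathbf t$ whenever the zeros of $T$ form a graph with $\gamma>1$. Parisi et al. (2014) recover this vector assuming conditional independence of all pairs.

## 6 SUMMARY AND DISCUSSION

When errors are nonnegatively correlated, identifiability of the experts' accuracies is governed by a Hall condition on the uncorrelated pairs. A single assignment problem succeeds on every identifiable pattern, with nearly optimal stability on each.

The results have limitations. The sign assumption, like sparsity, cannot be verified from predictions alone. The tolerance $\varepsilon$ is absolute, so very noisy experts weaken the bounds. The dependence on $\kappa$ is optimal for model error, but we have not shown that it is optimal for sampling error. It also remains open whether an efficient estimator can tolerate negative exceptions optimally for every graph.

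## A Proofs

**Proof of Lemma 1.** The prediction error is $(Y-g)-\sum_iw_ih_i$. The first term is orthogonal to every square-integrable function of $X$. □

**Proof of Lemma 2.** Assignment duality states that
$$\min_\pi\sum_iC_{i\pi(i)}=\max\Big\{\sum_i(x_i+y_i):\ x_i+y_j\le C_{ij}\text{ for all }i,j\Big\}.$$
The Hungarian algorithm finds an optimal $(\mathbf x,\mathbf y)$ in $O(m^3)$ operations. Since $C$ is symmetric, $(\mathbf x+\mathbf y)/2$ is feasible for (2). Conversely, any $\mathbf x$ feasible for (2) gives a feasible pair $(\mathbf x,\mathbf x)$. Thus $(\mathbf x+\mathbf y)/2$ solves (2), and every maximizer satisfies $\sum_i(\hat b_i+\hat b_{\pi(i)})=\sum_iC_{i\pi(i)}$. Each term on the left is at most the corresponding term on the right, so equality holds term by term. □

We prove Theorem 2 first, as it is used in the proof of Theorem 1.

**Proof of Theorem 2.** (a) Suppose $\gamma>1$. Let $\mathbf u$ be feasible in (3), put $T=\|\mathbf u\|_\infty$, and let $A_t=\{i:u_i\le-t\}$. By balance, $A_T$ is nonempty. For $t>1/2$, the set $A_t$ is independent and its neighbors lie in $\{j:u_j\ge t-1\}$. By balance again, this last set has size $|A_{t-1}|$. Hence
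$$|A_{t-1}|\ge|N(A_t)|\ge\gamma|A_t|\qquad(t>1/2).\tag{5}$$
Starting at $t=T$, we can apply (5) a total of $\lceil T-1/2\rceil$ times. This gives $\gamma^{T-1/2}\le m$, which is the stated bound.

Now suppose that $|N(I)|\le|I|$ for a nonempty independent set $I$. We may assume $|I|\le m/2$. Indeed, if $I$ is larger, any subset of size $\lfloor m/2\rfloor$ has at most $m-|I|\le\lfloor m/2\rfloor$ neighbors. Choose $P\supseteq N(I)$ disjoint from $I$, with $|P|=|I|$. Then
$$\mathbf u=\mathbf 1_P-\mathbf 1_I\ \text{ is nonzero and balanced, and }\ u_i+u_j\ge0\text{ on }H.\tag{6}$$
All positive multiples of $\mathbf u$ are feasible in (3), so $\kappa=\infty$.

(b) If $T>3/2$, then $A_{T-1}$ is independent. By the first inequality in (5), it has more than $m/2$ elements. Its members then have degree below $m/2$, a contradiction.

(c) We use a Hoffman-type argument. Let $M$ be the adjacency matrix, let $I$ be independent, and put $N=N(I)$ and $\mathbf x=(\Delta/\lambda)\mathbf 1_I-\mathbf 1_N$. There are $\Delta|I|$ edges between $I$ and $N$, and hence at most $\Delta(|N|-|I|)/2$ edges inside $N$. Therefore
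$$-\frac{\Delta^2}\lambda|I|-\lambda|N|=-\lambda\|\mathbf x\|^2\le\mathbf x^TM\mathbf x\le-\frac{2\Delta^2}\lambda|I|+\Delta(|N|-|I|).$$
Rearranging gives $|N|\ge(\Delta/\lambda)|I|$.

(d) Write $D=mp$, which tends to infinity in both cases. For $t=\lceil4\log D/p\rceil$, the probability that an independent set of size $t$ exists is at most
$$\big((em/t)\,e^{-p(t-1)/2}\big)^t\le(\sqrt e/D)^t\to0.$$
We may therefore assume that every independent set has size below $4m\log D/D=o(m)$.

For $D=\log m+\log\log m+c$, the probability of minimum degree at least two and the probability of a Hamilton cycle both tend to $\exp(-e^{-c})$ (Komlós and Szemerédi, 1983). The first event is necessary for $\gamma>1$. On the second, number the vertices along the cycle modulo $m$. A nonempty independent set $I$ has $N(I)\supseteq(I+1)\cup(I-1)$. Thus $|N(I)|\le|I|$ forces $I+2=I$ and $|I|\ge m/2$, which was excluded. This proves the first claim.

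Now let $D\ge50\log m$. For a fixed set of size $t\le1/p$, the number of outside neighbors is binomial with mean $(m-t)(1-(1-p)^t)\ge Dt/3$. By Chernoff's bound, it is below $Dt/6$ with probability at most $e^{-Dt/24}\le m^{-2t}$. By a union bound, with probability tending to one, every such set has at least $Dt/6$ outside neighbors.

A larger independent set contains a subset of size $\lfloor1/p\rfloor\ge1/(2p)$, and so has at least $m/12$ neighbors. Hence $\gamma\ge D/(48\log D)\ge\sqrt D$ for large $m$, and (a) applies. □

The non-identifiability claims use the following auxiliary lemma.

**Lemma 3.** *Let $S$ be symmetric and $S'_{ij}=S_{ij}+u_i+u_j$. For all sufficiently large $M$, there are two centered Gaussian ensembles with deviation matrices $S+MI$ and $S'+MI$ that have the same distribution of predictions. Both have $Y=g\sim N(0,1)$, and $\mathbf b-\mathbf b'=\mathbf u$.*

*Proof.* Take $X=(g,h_1,\dots,h_m)$ jointly Gaussian. Let $\mathbb E[h_ig]=0$ in the first ensemble and $\mathbb E[h_ig]=-u_i$ in the second. Both covariance matrices are valid once $S+MI$ and $S'+MI-\mathbf u\mathbf u^T$ are positive definite. In both ensembles, the predictions have covariance $\mathbf 1\mathbf 1^T+S+MI$. □

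In applying the lemma, we need to check Definition 1 only off the diagonal.

**Proof of Theorem 1.** (i) Relabel $H$ as in Definition 1, and let $\mathbf v=\mathbf b-\hat{\mathbf b}$. Feasibility in (2) gives $v_i+v_j\ge-S_{ij}$. By Lemma 2, equality holds when $j=\pi(i)$. Hence
$$v_i+v_j\ge-\varepsilon\ \text{ on }H,\qquad v_i+v_{\pi(i)}\le\varepsilon\ \text{ for all }i.\tag{7}$$

Number the experts so that $v_1\le\dots\le v_m$. The permutation $\pi$ maps $\{i,\dots,m\}$ to $m+1-i$ distinct indices, each with value at most $\varepsilon-v_i$. It follows that $v_i+v_{m+1-i}\le\varepsilon$. The vector
$$u_i=\tfrac12(v_i-v_{m+1-i})$$
is therefore balanced and satisfies $u_i\ge v_i-\varepsilon/2$. By (7), $u_i+u_j\ge-2\varepsilon$ on $H$, so $\|\mathbf u\|_\infty\le2\kappa\varepsilon$. When $\varepsilon=0$, this follows because all positive multiples of $\mathbf u$ are feasible in (3). We conclude that
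$$v_m-v_1\le4\kappa\varepsilon .$$

By Theorem 2(a), vertex $1$ has a neighbor $j$, so $v_1+v_m\ge v_1+v_j\ge-\varepsilon$. We also showed that $v_1+v_m\le\varepsilon$. Thus
$$\|\mathbf v\|_\infty=\tfrac12(v_m-v_1)+\tfrac12|v_1+v_m|\le(2\kappa+\tfrac12)\varepsilon .$$

(ii) If $\kappa<\infty$, the feasible set in (3) is compact. So there is a balanced $\mathbf u$ with $\|\mathbf u\|_\infty=2\kappa\varepsilon$ and $u_i+u_j\ge-2\varepsilon$ on $H$. If $\kappa=\infty$, let $\mathbf u$ be an arbitrarily large multiple of the vector in (6).

Choose a permutation $\tau$ with $u_{\tau(i)}=-u_i$. On the relabeled graph $\tau(H)$ we have $u_i+u_j\le2\varepsilon$. For $i\ne j$ define
$$S_{ij}=-\varepsilon+(u_i+u_j)_-,\qquad S'_{ij}=-\varepsilon+(u_i+u_j)_+ ,$$
and let $S_{ii}=-u_i$ and $S'_{ii}=u_i$. Then $S'_{ij}=S_{ij}+u_i+u_j$ for all $i,j$. All off-diagonal entries are at least $-\varepsilon$. Moreover, $S_{ij}\le\varepsilon$ on $H$ and $S'_{ij}\le\varepsilon$ on $\tau(H)$.

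Lemma 3 now gives two indistinguishable $(H,\varepsilon)$-positive ensembles with $\mathbf b-\mathbf b'=\mathbf u$. Any estimator errs by at least $\|\mathbf u\|_\infty/2$ on one of them. Their deviation variances are $M-u_i$ and $M+u_i$, so their rankings are opposite.

(iii) Fix $r\ge1$. Let $H$ consist of disjoint triangles, with $2^{r-j}$ triangles at level $j$ for $j=0,\dots,r$. The number of triangles at levels $j$ and above is $T_j=2^{r-j+1}-1$, so $T_{j-1}=2T_j+1$. Define $\mathbf v$ to be $(0,0,0)$ on each triangle at level $0$, and $(-2j,\,2j-1,\,2j-1)$ on each triangle at level $j\ge1$. Then $v_i+v_j\ge-1$ on $H$ and $\|\mathbf v\|_\infty=2r$.

Let $H'$ join all pairs with $v_i+v_j\le1$. We claim that $\gamma(H')>1$. Let $I$ be nonempty and independent in $H'$. There are two cases.

- If all values on $I$ are positive, let $2j-1$ be the smallest. Then $|I|\le2T_j$. A vertex of value $2j-1$ is adjacent to every vertex of value at most $-2(j-1)$, and there are at least $T_{j-1}>2T_j$ of these.
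- Otherwise $I$ meets the set of nonpositive vertices, which is a clique of size $4T_1+3$. Then $|I|\le2T_1+1<4T_1+2\le|N(I)|$.

This proves the claim, so $\kappa(H')<\infty$. Now set
$$S_{ij}=\varepsilon\max(-1,-v_i-v_j),\qquad S'_{ij}=S_{ij}+\varepsilon(v_i+v_j)=\varepsilon(v_i+v_j-1)_+ .$$
Lemma 3 gives an $(H,\varepsilon)$-positive ensemble that is indistinguishable from an $(H',0)$-positive one. An estimator that is exact on the second errs by $2r\varepsilon$ on the first.

Since $\gamma(H)=2$ and $m<6\cdot2^r$, Theorem 2(a) gives $\kappa\le r+7/2$, so $2r\ge2\kappa-7$. Applying part (i) to these two ensembles gives $2\kappa+\frac12\ge2r$. Hence $\kappa\to\infty$ with $r$. □

**Proof of Theorem 3.** Let $S^{(n)}$ and $\mathbf b^{(n)}$ be defined as $S$ and $\mathbf b$, with sample averages in place of expectations. Then $\hat C_{ij}=b^{(n)}_i+b^{(n)}_j+S^{(n)}_{ij}$ holds exactly.

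By the Cauchy–Schwarz inequality, $\mathbb E\exp(|h_ih_j|/\sigma^2)\le2$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$,
$$\max_{ij}|S^{(n)}_{ij}-S_{ij}|\le\eta:=K\sigma^2\sqrt{\log(m/\delta)/n}.$$
On this event $S^{(n)}$ is $(H,\varepsilon+\eta)$-positive. Theorem 1(i) gives $|\hat S_{ij}-S^{(n)}_{ij}|\le(4\kappa+1)(\varepsilon+\eta)$, and hence $|\hat S_{ij}-S_{ij}|\le\xi$. It follows that $|\mathbf w^T(\hat S-S)\mathbf w|\le\xi$ on the simplex. Lemma 1 yields the remaining claims. □

**Proof of Theorem 4.** Throughout, $Y=g\sim N(0,1)$ is independent of the deviations.

For the first claim, consider the $m$ hypotheses $S=I-\beta\mathbf e_j\mathbf e_j^T$, where $\beta=\frac12\sqrt{\log m/n}\le\frac12$. Each has Kullback–Leibler divergence at most $n\beta^2/2=(\log m)/8$ from the case $S=I$. By Fano's inequality, any test misidentifies some $j$ with probability at least $1/2$. The diagonals are $\beta$-separated in $\ell_\infty$, which proves the claim.

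For the second claim, we adapt the sparse-mixture construction of Tsybakov (2003). Let $q=m/3$, and let $\boldsymbol\theta\in\mathbb R^q$ be the uniform probability vector on an unknown set of $k$ coordinates. Let $\boldsymbol\phi\sim N(0,I_q)$ and $z_1,z_2,z_3\sim N(0,1)$ be independent. In the first part of $H$, set $h_i=\phi_i-\boldsymbol\theta^T\boldsymbol\phi+z_1$. In the other two parts, set $h_i=z_2$ and $h_i=z_3$. Within the first part,
$$S_{ij}=\mathbb 1\{i=j\}+1+1/k-\theta_i-\theta_j\in[0,3],$$
so the ensemble belongs to the class.

Suppose the weights have totals $\alpha_1,\alpha_2,\alpha_3$ on the three parts, and equal $\alpha_1\boldsymbol\omega$ on the first, where $\boldsymbol\omega$ is a probability vector. Put $R=\|\boldsymbol\omega-\boldsymbol\theta\|^2\le2$. Then
$$\mathbf w^TS\mathbf w=\alpha_1^2(1+R)+\alpha_2^2+\alpha_3^2\ge\tfrac13+(\alpha_1-\tfrac13)^2+\alpha_1^2R\ge\tfrac13+\tfrac R{27},$$
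while the optimum is $1/3$.

For $k\le q/4$, there is a family of $k$-sets with pairwise symmetric differences at least $k/2$ and log-cardinality at least $c_0k\log(q/k)$, where $c_0>0$ is universal (Massart, 2007, Lemma 4.10). The corresponding vectors satisfy $1/(2k)\le\|\boldsymbol\theta-\boldsymbol\theta'\|^2\le2/k$. The data depend on $\boldsymbol\theta$ only through $(\boldsymbol\phi,\ \boldsymbol\theta^T\boldsymbol\phi-z_1)$. Hence the pairwise divergences are at most $n\|\boldsymbol\theta-\boldsymbol\theta'\|^2/2\le n/k$.

Take $k=\lceil K_0\sqrt{n/\log m}\,\rceil$ for a large constant $K_0$. For large $m$, we have $q/k\ge m^{1/3}$ and $n/k\le k\log m/K_0^2$. Fano's inequality then shows that for some $\boldsymbol\theta$, we have $R\ge1/(8k)$ with probability at least $1/2$. Since $k\le(K_0+1)\sqrt{n/\log m}$, the claim follows. □

**Proof of Theorem 5.** Write $\mathbf x=\mathbf b-\frac\varepsilon2\mathbf 1+\mathbf y$. Up to a constant, the negative of the objective in (4) is
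$$\Phi(\mathbf y)=-\frac\Delta2\sum_iy_i+\sum_{i<j}(y_i+y_j-S_{ij}-\varepsilon)_+ .$$
For a pair outside $F$, the summand is nonnegative and vanishes at $\mathbf y=0$. If the pair is also an edge of $H$, the summand is at least $(y_i+y_j)_+-2\varepsilon$. For a pair in $F$, it falls below its value at $\mathbf y=0$ by at most $(y_i+y_j)_-$.

The graph $H$ has $\Delta m/2$ edges, and $\sum_{ij\in H}(y_i+y_j)=\Delta\sum_iy_i$. Therefore
$$\Phi(\mathbf y)-\Phi(0)\ge\Gamma(\mathbf y)-\varepsilon\Delta m,\qquad \Gamma(\mathbf y):=\frac12\sum_{ij\in H}|y_i+y_j|-\sum_{ij\in F}|y_i+y_j| .\tag{8}$$

We bound $\Gamma$ by the threshold rounding of Trevisan (2012). Let $y_i^s=\mathrm{sign}(y_i)\mathbb 1\{|y_i|>s\}$. Then $|y_i+y_j|=\int_0^\infty|y_i^s+y_j^s|\,ds$ and $|y_i|=\int_0^\infty|y_i^s|\,ds$. Thus an inequality $\Gamma(\mathbf y)\ge c\|\mathbf y\|_1$ holds for all $\mathbf y$ once it holds on $\{0,\pm1\}^m$.

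Let $\mathbf y\in\{0,\pm1\}^m$ have $t\ge1$ nonzero entries, and let $e$ be the number of edges of $H$ joining a $+1$ to a $-1$. The first term of $\Gamma$ equals $G=\Delta t/2-e$. With $M$ the adjacency matrix and $|\mathbf y|$ the vector of absolute values,
$$4e=|\mathbf y|^TM|\mathbf y|-\mathbf y^TM\mathbf y\le(\Delta+\lambda)t .$$
Hence $G\ge(\Delta-\lambda)t/4$.

(a) The sum over $F$ is at most $dt$, so $\Gamma(\mathbf y)\ge\big(\frac{\Delta-\lambda}4-d\big)\|\mathbf y\|_1$ for all $\mathbf y$. By (8), $\Phi$ has a minimizer, and every minimizer satisfies $\Gamma(\mathbf y)\le\varepsilon\Delta m$. This gives the stated bound.

(b) The sum over $F$ is at most $2|F|<\Delta$. We check that $\Gamma(\mathbf y)>0$ in each case.

- If $t=1$, or $t=2$ with opposite signs, the sum over $F$ is at most $|F|<\Delta/2\le G$.
- If $t=2$ with equal signs, then $G=\Delta$.
- If $3\le t\le5$, then $e\le\lfloor t^2/4\rfloor=2(t-2)\le\Delta(t-2)/2$, so $G\ge\Delta$.
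- If $t\ge6$, then $G\ge6(\Delta-\lambda)/4\ge\Delta$.

There are finitely many such vectors, so $\Gamma(\mathbf y)\ge c\|\mathbf y\|_1$ for some $c>0$ and all $\mathbf y$. By (8), $\mathbf y=0$ is the unique minimizer.

For the converse, split the edges at vertex $1$ into sets $F$ and $F'$, each of size at most $\lceil\Delta/2\rceil$. Let $S_{1j}=-1$ on $F$, and let all other off-diagonal entries vanish. Apply Lemma 3 with $\mathbf u=\mathbf e_1$. The first ensemble violates Definition 1 only on $F$. The second has nonnegative entries that vanish on all edges of $H$ outside $F'$. The two ensembles are indistinguishable, yet $\mathbf b\ne\mathbf b'$. □
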